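\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Hel}{\mathrm{d}_{\mathrm{H}}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\iso}{\mathcal{E}_{\mathrm{iso}}}
\newcommand{\tO}{\tilde{O}}

\title{The Price of Collusion in Non-interactive Private\\ Sparse Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-sparse linear regression in dimension $d$ when $n$ users report once, through a shuffler or a secure aggregator, and differential privacy must hold even if the server colludes with $t$ of them. The case $t=0$ is essentially the central model, and $t=n-1$ is the non-interactive local model. We determine the minimax $\ell_2$ error for every $t$. With $\rho=t/n$, it equals
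\[
\frac{1}{\sqrt n}+\frac{1}{n\epsilon}+\min\Big\{\rho,\frac{\sqrt d}{\epsilon\sqrt{n(n-t)}}\Big\}+\rho\min\Big\{\rho,\frac{d}{\epsilon\sqrt{n(n-t)}}\Big\},
\]
capped at $1$, up to logarithmic factors and a factor $k^2$. The last term is the cost of not knowing the covariance. There are three phases: for $\rho\le1/2$, the number of users needed for error $\alpha$ is polylogarithmic in $d$ when $\alpha\gg\rho$, grows as $\sqrt d$ when $\rho^2\ll\alpha\ll\rho$, and grows linearly in $d$ when $\alpha\ll\rho^2$. The middle phase is attained by carrying out a data-dependent Newton step within a single round. We also obtain the exact dependence on $k$ for small $t$, for $t=\Omega(n)$, and for all $t$ under isotropic design. In particular, this closes the $\sqrt d$ gap left open in the robust shuffle model. The protocols for intermediate $t$ are information-theoretic and are not efficient.
\end{abstract}

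\section{Introduction}

Regression models are routinely fitted to personal records, and differential privacy (DP) \cite{dmns} is the standard way to limit what such a fit discloses. Its cost depends on who is trusted, and the difference is largest in high dimension. A trusted curator can estimate a $k$-sparse regression vector with error $\tO(\sqrt{k/n}+k/(n\epsilon))$ \cite{cwz}, which is only logarithmic in the dimension $d$. In the local model nobody is trusted, and the error is polynomial in $d$ \cite{wx,zhu}.

Shuffling and secure aggregation lie between these models. Each user still reports once, but the server sees only the multiset or the sum of the reports. A user now depends on the other users, because the server can remove the report of anyone who cooperates with it. The amount of distrust is therefore measured by a number: the size $t$ of the largest coalition that privacy must withstand \cite{bcjm}.

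Sparse regression has been studied at three points of this scale. For $t=n-1$, Zhu et al.\ \cite{zhu} prove bounds $\Omega(\sqrt{dk\log d}/(\sqrt n\epsilon))$ and $\tO(d\sqrt k/(\sqrt n\epsilon))$, and conjecture that the latter is nearly optimal. For $t$ a constant fraction of $n$, Zhang et al.\ \cite{zhang} prove bounds $\Omega(\sqrt{dk}/(n\epsilon))$ and $\tO(\sqrt{k/n}+d\sqrt k/(n\epsilon))$, and leave the gap open. For $t=0$, the central rate is attainable by the universality theorem of Bitansky et al.\ \cite{begi}. Three questions remain. At what level of collusion does the polynomial dependence on $d$ appear? Must a single round pay for all $d^2$ entries of the covariance matrix? And how do the three known cases fit together?

We answer these questions by finding the minimax rate for every $t$. Table \ref{tab} in the Appendix compares the results with earlier work. Write $\rho=t/n$.

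1. We prove lower bounds for every $t$ and unlimited communication. Error below $c\rho$ requires paying for $d$ statistics. Error below $c\rho^2$ requires paying for $d^2$ statistics, with the resulting error discounted by a factor $\rho$. When $t=\Omega(n)$, the rates of the upper bounds in \cite{zhang} and \cite{zhu} are thus optimal up to logarithms.

2. We give protocols showing that both thresholds are real. The first has error $\tO(\sqrt{k/n}+k(t+1/\epsilon)/n)$, which is the central rate with $1/\epsilon$ replaced by $t+1/\epsilon$. The second is our main construction. In the same round, it releases a full gradient at the first estimate, although no user knows that estimate. A Newton step then lowers the error from about $\rho$ to about $\rho^2+\sqrt d/(n\epsilon)$.

3. The bounds match for all $n,d,\epsilon,t$ up to a factor $\tO(k^2)$ (Theorem \ref{thm:main}). They match up to logarithms alone at both ends of the range of $t$, and throughout the range for isotropic design (Theorem \ref{thm:sharp}).

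Related work and all proofs are in the Appendix.

\section{Preliminaries}

\noindent{\bf Notations.} We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and $\|\cdot\|_{\infty,\infty}$ for the largest absolute entry of a matrix. For finite measures, $\TV(\mu,\mu')=\frac12\|\mu-\mu'\|_1$ and $\Hel(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. The positive constants $c,C$ may change between occurrences. We put $\ell=\log(nd/\delta)$, and $\tO,\tilde\Theta$ hide fixed powers of $\ell$. A randomized map $M$ is $(\epsilon,\delta)$-DP if $\mathbb P(M(D)\in S)\le e^\epsilon\,\mathbb P(M(D')\in S)+\delta$ for all events $S$ and all $D,D'$ that differ in one record.

\subsection{Problem Setting}

User $i\in[n]$ holds $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$. For the purpose of accuracy, the records are i.i.d.\ from a law of the following kind, where $\kappa$ is a fixed, sufficiently large constant.

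\begin{assumption}\label{ass}
$\E x=0$ and $\E[y\mid x]=\ip{\theta^*}{x}$, with $\|\theta^*\|_0\le k$ and $\|\theta^*\|_2\le1$. The variables $y$ and $\ip ux$, for all unit vectors $u$, have $\psi_2$-norm at most $\kappa$. The unknown covariance $\Sigma=\E xx^T$ satisfies $\Sigma\succeq I/\kappa$.
\end{assumption}

\begin{definition}\label{def}
A one-round aggregation protocol consists of a public coin $\omega$, a commutative monoid $(G,+)$ that may depend on $\omega$, and $G$-valued randomizers $R_1,\dots,R_n$ that use $\omega$ and independent private coins. The server's view is $(\omega,\sum_iR_i(z_i))$. The protocol is $(\epsilon,\delta,t)$-private if, for every $H\subseteq[n]$ with $|H|\ge n-t$, the map $(z_i)_{i\in H}\mapsto(\omega,\sum_{i\in H}R_i(z_i))$ is $(\epsilon,\delta)$-DP.
\end{definition}

\begin{remark}
A finite abelian group $G$ gives secure aggregation. Multisets under union give the robust shuffle model of \cite{bcjm,cu}, here with randomizers that may depend on the user's index. For $t=n-1$ we recover non-interactive local DP. Privacy is required for all datasets. The dataset and the coalition are fixed before $\omega$ is drawn, and accuracy is measured when all users follow the protocol. Our lower bounds hold for every $G$. Our upper bounds hold both for finite abelian groups and for shuffling (Appendix \ref{app:support}).
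\end{remark}

Let $\risk$ be the infimum, over $(\epsilon,\delta,t)$-private protocols and estimators $\hat\theta$ computed from the view, of the supremum of $\E\|\hat\theta-\theta^*\|_2$ under Assumption \ref{ass}. Let $\iso\le\risk$ be the same quantity with $\Sigma=I$. Throughout, $n\ge2$, $0\le t\le n-1$, $2\le k\le d/4$, $0<\epsilon\le1$, and $0<\delta\le c_0/n^2$ for a small absolute constant $c_0$. We write
\[
\rho=\frac tn,\qquad h=n-t,\qquad \sigma=\frac{\sqrt d}{\epsilon\sqrt{nh}}.
\]
If users add Gaussian noise so that any $h$ of them provide privacy, then up to logarithms $\sigma$ is the error per coordinate for $d$ bounded means, and $\sqrt d\,\sigma$ is the error per coordinate for $d^2$ of them.

\section{Lower Bounds for Any Number of Colluders}\label{sec:lower}

\subsection{An Information Inequality under Collusion}

Suppose that several data distributions share a component of mass $1-c\rho$. The users drawn from that component are numerous enough to make the sum private. They therefore act as a locally private channel for each remaining user, and this channel is the same for all the distributions. The next lemma quantifies this. Here $U$ is uniform on $\{\pm1\}^{d+1}$, and $V_P$ is the law of the view under i.i.d.\ data from $P$.

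\begin{lemma}\label{lem:key}
Let $t\ge1$ and $\pi=\rho/20$. Let $P_0$ and $P_a,Q_a$, $a\in A$, be distributions on $\{\pm1\}^{d+1}$ with $P_a,Q_a\ge(1-\pi)P_0$. Suppose that $P_a-Q_a=\phi_aU$, where the $\phi_a$ are orthogonal in $L_2(U)$ and have norm at most $\nu$. Then every $(\epsilon,\delta,t)$-private protocol satisfies
\[
\frac1{|A|}\sum_{a\in A}\TV(V_{P_a},V_{Q_a})\le\frac1{10}+C\epsilon\nu\sqrt{\frac{nh}{|A|}}+Cn\sqrt\delta .
\]
\end{lemma}

\subsection{Lower Bound for the General $k$-sparse Case}

\begin{theorem}\label{thm:lower}
For every integer $s\ge1$ in the indicated range,
\begin{align}
\iso&\ge c\sqrt s\,\min\Big\{\frac1s,\ \frac1{\sqrt n}+\frac{\sqrt s}{n\epsilon}+\min\{\rho,\sigma\}\Big\}&&(s\le k),\label{eq:low1}\\
\risk&\ge c\sqrt s\,\rho\min\Big\{\frac\rho s,\ \sqrt d\,\sigma\Big\}&&(s\le k-1).\label{eq:low2}
\end{align}
\end{theorem}

\begin{remark}
In the instance behind \eqref{eq:low2}, the response is correlated with one covariate $x_a$ only. The other coefficients of $\theta^*$ are determined by row $a$ of $\Sigma$. An interactive protocol could find $a$ and then ask for that row. If the correlation with $x_a$ is below $c\rho$, Lemma \ref{lem:key} shows that one round cannot favor row $a$ over the other rows. The entries of the row are also kept below $c\rho$, and the product of the two scales gives $\rho^2$. All the hard instances have $\pm1$ data, $\|\theta^*\|_1\le1$ and $\|\Sigma w\|_\infty\ge\|w\|_\infty/2$. The theorem therefore also holds under the assumptions of \cite{zhu,zhang}.
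\end{remark}

\section{Non-interactive Protocols}\label{sec:upper}

Let $\Theta$ be a $1/n$-net of the $k$-sparse vectors in the unit ball. Let $\mathcal V$ be a union of $1/2$-nets of the unit spheres of all $2k$-dimensional coordinate subspaces. Both can be taken of size $e^{O(k\ell)}$. Put $\tau=C\ell$, and let $\cl(g)$ be $g/\tau$ clipped to $[-1,1]$ and rounded to a multiple of $1/n$.

\subsection{Many Colluders: Perturbing the Sufficient Statistics}

For large $t$ we use the familiar approach of adding noise to $xx^T$ and $xy$ \cite{stu,zhu,zhang}.

\begin{theorem}\label{thm:gauss}
For every $t$, $\risk\le\tO(\sqrt{k/n}+\sqrt{kd}\,\sigma)$ and $\iso\le\tO(\sqrt{k/n}+\sqrt k\,\sigma)$.
\end{theorem}

\subsection{Few Colluders: Removing the Dimension}

To do better, the sum must hide most of the statistics. It is not enough to evaluate a central DP algorithm securely. A coalition can combine the honest sum with every possible choice of its own inputs, so it learns the whole \emph{residual function} $f(z_H,\cdot)$. If $f$ is a function of empirical means, this reveals its behavior on a box of radius about $\rho$. We therefore use maps that depend on few means within any fixed box, although they depend on all of them globally.

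Let $J=J_1\cup J_2$ be a finite set split into two blocks, the second possibly empty, and let $1\le L_1,L_2\le e^{O(\ell)}$. For $b\in\{1,2\}$ and $\mu\in\mathbb R^J$ put
\[
\zeta_b=\frac{C\ell^2\sqrt{L_b}}{n\epsilon},\qquad w_b=\frac{t+2}n+\zeta_b,\qquad
\mathbb B(\mu)=\{\mu':|\mu'_j-\mu_j|\le w_b\text{ for all }b\text{ and }j\in J_b\}.
\]

\begin{definition}
A random map $F$ on $\mathbb R^J$ is $(L_1,L_2)$-local if the following holds for each fixed $\mu$ with probability at least $1-\delta/4$. There is a set $S$ with $|S\cap J_b|\le L_b$ for $b=1,2$, such that the restriction of $F$ to $\mathbb B(\mu)$ depends only on the coordinates in $S$.
\end{definition}

\begin{lemma}\label{lem:local}
Let $t<n/3$ and let $F$ be $(L_1,L_2)$-local. Let $q_j$, $j\in J$, be statistics with values in $[-1,1]\cap\frac1n\mathbb Z$. There is an $(\epsilon,\delta,t)$-private protocol which, with probability at least $1-\delta$, outputs $F(\tilde\mu)$ for a vector $\tilde\mu$ satisfying $|\tilde\mu_j-\frac1n\sum_iq_j(z_i)|\le\zeta_b$ for all $j\in J_b$, $b=1,2$.
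\end{lemma}

We obtain local maps by adding public exponential shifts, which leave few near-ties for a maximum. Take $J_1=\Theta\times\mathcal V$ and $q_{\theta,v}=\cl(\ip vx(\ip\theta x-y))$. Let $L=\lceil C\ell\rceil$, $L_1=L^2$ and $\Lambda=2w_1\log(16L^2/\delta)$. Draw independent exponential variables $\xi_{\theta,v}$ of mean $2w_1$ and $\xi_\theta$ of mean $\Lambda+2w_1$. Define, with ties broken in a fixed order,
\begin{equation}\label{eq:F}
F_0(\mu)=\arg\min_{\theta\in\Theta}\{G_\theta(\mu)-\xi_\theta\},\qquad G_\theta(\mu)=\max_{v\in\mathcal V}(\mu_{\theta,v}+\xi_{\theta,v}).
\end{equation}

\begin{lemma}\label{lem:minmax}
For each fixed $\mu$, with probability at least $1-\delta/4$, the restriction of $F_0$ to $\mathbb B(\mu)$ takes at most $L$ values and depends on at most $L^2$ coordinates.
\end{lemma}

\begin{theorem}\label{thm:coarse}
Let $t<n/3$. There is a known number
\[
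r=\tO\Big(\sqrt{\frac kn}+\frac{k(t+1/\epsilon)}n\Big)
\]
such that the output $\theta_0=F_0(\tilde\mu)$ of Lemma \ref{lem:local} satisfies $\|\theta_0-\theta^*\|_2\le r$ with probability $1-O(1/n)$. Consequently $\risk\le\tO(\sqrt{k/n}+k(t+1/\epsilon)/n)$ for every $t$.
\end{theorem}

\subsection{A Newton Step within One Round}

Lemma \ref{lem:minmax} says that the coalition can steer $\theta_0$ to only $L$ points. We may therefore release the gradient \emph{at $\theta_0$} as well. Users encode gradients at all points of $\Theta$, but only $dL$ of their coordinates can ever be read, so noise $\tO(\sigma)$ suffices. The covariance is then needed only to correct an error of size $r$, and a crude estimate will do. Since $\|\Sigma\|_F^2=O(d)$, few entries of $\Sigma$ are large, and the next lemma finds them.

\begin{lemma}\label{lem:top}
Let $t<n/3$ and $1\le M\le|J|\le d^2$, and let $q_j$ be as in Lemma \ref{lem:local}. Let $m_{M+1}$ be the $(M+1)$-st largest of the numbers $|\E q_j|$, or $0$ if $M=|J|$. There is an $(\epsilon,\delta,t)$-private protocol which, with probability $1-O(1/n)$, outputs an $M$-sparse vector $\hat\mu$ with
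\[
\|\hat\mu-\E q\|_\infty\le m_{M+1}+\tO\big(n^{-1/2}+\rho+\sqrt M/(n\epsilon)\big).
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{One-round Newton estimator}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} private data $\{(x_i,y_i)\}_{i=1}^n$ and the radius $r$ of Theorem \ref{thm:coarse}. Steps 3 and 4 run in parallel, each with privacy parameters $(\epsilon/2,\delta/2)$.
\STATE Keep $J_1$ and $F_0$ as in \eqref{eq:F}. Add $J_2=\Theta\times[d]$, with $q_{\theta,j}=\cl(x_j(y-\ip\theta x))$ and $L_2=dL$.
\STATE Using Lemma \ref{lem:local}, release $\theta_0=F_0(\tilde\mu)$ together with $\hat g=\tau(\tilde\mu_{\theta_0,j})_{j\in[d]}$.
\STATE If $\sqrt d\,\sigma\le\rho+\sqrt\sigma$, release $\hat\Sigma$ by Gaussian perturbation as in Theorem \ref{thm:gauss}. Otherwise apply Lemma \ref{lem:top} to the statistics $\cl(x_jx_{j'})$ with $M=\min\{d^2,\lceil d/\sigma\rceil\}$, and set $\hat\Sigma=\tau\hat\mu$.
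\STATE The server computes $\hat\Delta\in\arg\min\{\|\hat\Sigma\Delta-\hat g\|_\infty:\|\Delta\|_0\le2k,\ \|\Delta\|_2\le r\}$.
\STATE {\bf Output:} the projection of $\theta_0+\hat\Delta$ onto the unit ball.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:newton}
Let $t<n/3$ and $\sigma\le\rho$. Algorithm \ref{alg} is a one-round $(\epsilon,\delta,t)$-private protocol, and its expected error is
\[
\tO\Big(k^2\big(n^{-1/2}+\sigma+\rho\min\{\rho,\sqrt d\,\sigma\}\big)\Big).
\]
\end{theorem}

\section{The Minimax Rate}\label{sec:rate}

\begin{theorem}[Main theorem]\label{thm:main}
For every $0\le t\le n-1$,
\[
c\min\{1,\Psi\}\le\risk\le\tO(k^2\Psi),\qquad\text{where}\quad
\Psi=\frac1{\sqrt n}+\frac1{n\epsilon}+\min\{\rho,\sigma\}+\rho\min\{\rho,\sqrt d\,\sigma\}.
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Each of the following holds whenever the expression inside $\tilde\Theta$ is at most $1/\sqrt k$.
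\begin{enumerate}
\item If $t\le1/\epsilon+\sqrt{n/k}$, then $\risk=\tilde\Theta\big(\sqrt{k/n}+k/(n\epsilon)\big)$.
\item If $t\ge\rho_0n$ for a fixed $\rho_0>0$, then $\risk=\tilde\Theta\big(\sqrt{k/n}+d\sqrt k/(\epsilon\sqrt{n(n-t)})\big)$.
\item For every $t$, $\iso=\tilde\Theta\big(\sqrt{k/n}+k/(n\epsilon)+\sqrt k\min\{\rho,\sigma\}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $k$ and let $\rho\le1/2$. Ignoring logarithmic factors, including those in the two thresholds, the number of users that is necessary and sufficient for a small error $\alpha$ is
\[
\frac1{\alpha^2}+\frac1{\alpha\epsilon}\cdot
\begin{cases}
1,&\alpha\gg\rho,\\
\sqrt d,&\rho^2\ll\alpha\ll\rho,\\
\sqrt d+\rho d,&\alpha\ll\rho^2.
\end{cases}
\]
The last phase is absent when $\Sigma=I$. Part 2 of Theorem \ref{thm:sharp} gives the privacy term $d\sqrt k/(n\epsilon)$ for every constant $\rho\in(0,1)$, which answers the question of \cite{zhang}. At $t=n-1$ it gives the rate conjectured in \cite{zhu}, whose lower bounds carry the same restriction to errors $O(1/\sqrt k)$.
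\end{remark}

\begin{remark}
Two questions are left open. With unknown covariance and intermediate $t$, the dependence on $k$ is determined only up to a polynomial factor. Also, Lemma \ref{lem:local} uses a finite but super-exponential amount of communication. We do not know whether polynomial-time protocols attain the intermediate rates.
\end{remark}

\newpage
\appendix

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|l|}\hline
Model&Source&Upper bound&Lower bound\\\hline
Central&\cite{cwz}&$\frac k{n\epsilon}$&$\frac k{n\epsilon}$\\\hline
Robust shuffle, constant $\rho$&\cite{zhang}&$\frac{d\sqrt k}{n\epsilon}$&$\frac{\sqrt{dk}}{n\epsilon}$\\\hline
Non-interactive local&\cite{zhu}&$\frac{d\sqrt k}{\sqrt n\epsilon}$&$\frac{\sqrt{dk}}{\sqrt n\epsilon}$\\\hline
Every $t$&Theorem \ref{thm:main}&$k^2\Psi$&$\Psi$\\\hline
$t=\Omega(n)$&Theorem \ref{thm:sharp}&$\frac{d\sqrt k}{\epsilon\sqrt{n(n-t)}}$&$\frac{d\sqrt k}{\epsilon\sqrt{n(n-t)}}$\\\hline
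Every $t$, $\Sigma=I$&Theorem \ref{thm:sharp}&$\frac k{n\epsilon}+\sqrt k\min\{\rho,\sigma\}$&$\frac k{n\epsilon}+\sqrt k\min\{\rho,\sigma\}$\\\hline
\end{tabular}}
\caption{Bounds on the $\ell_2$ error, in the range where it is small. Logarithmic factors and the non-private term $\sqrt{k/n}$ are omitted.}\label{tab}
\end{table}

\section{Related Work}

\noindent{\bf Private sparse regression.} The closest works are \cite{zhu} and \cite{zhang}. Both prove their lower bounds with isotropic covariates. By part 3 of Theorem \ref{thm:sharp}, such instances cannot close their gaps. The use of a hidden pointer to defeat non-adaptive protocols goes back to masked parity \cite{klnrs}. The role of interaction in private optimization was raised in \cite{stu}.

\medskip\noindent{\bf Lower bounds for shuffling.} Balcer et al.\ \cite{bcjm} and Cheu and Ullman \cite{cu} dilute the data with samples from a fixed distribution and reduce to pan-privacy, and \cite{cu} then replace one user at a time. Lemma \ref{lem:key} borrows both devices. Pan-privacy includes sequentially interactive local protocols, so that reduction cannot detect a cost of non-interactivity. We instead use commutativity to keep the channel fixed, and use the Hellinger distance to cover $t$ close to $n$. Lemma \ref{lem:channel} is a standard type of contraction inequality \cite{djw,acst}.

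\medskip\noindent{\bf Secure computation from sums.} Security up to the residual function is the usual notion for non-interactive computation \cite{nimpc}. Halevi et al.\ \cite{hikr} defined additive randomized encodings and their robust version. Bitansky et al.\ \cite{begi} constructed statistically secure encodings for all functions without collusion. We need a robust version as a tool. Knowing of no published proof, we derive one from the two-party case of their theorem and the BGW protocol \cite{bgw}. Exponential shifts come from low-diameter graph decompositions \cite{mpx}, and correcting a preliminary estimate by one Newton step is classical in statistics.

\section{Supporting Lemmas}\label{app:support}

We use Hoeffding's and Bernstein's inequalities, and the following three known results.

\medskip\noindent{\bf Gaussian mechanism.} Adding independent $\mathcal N(0,C\Delta^2\log(2/\beta)/\epsilon^2)$ noise to the coordinates of a vector of $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\beta)$-DP.

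\medskip\noindent{\bf Perfectly secure computation} (\cite{bgw,al}, with broadcast implemented as in \cite{psl}). Let $f$ be a function of $n$ inputs from finite sets, and let $t<n/3$. There is a synchronous protocol over private pairwise channels, with bounded rounds and message lengths, that computes $f$ with perfect security against any $t$ statically corrupted malicious parties. In particular, fix a strategy for the parties outside a set $H$ with $|H|\ge n-t$. The joint law of their view and the honest outputs depends on the honest inputs $u_H$ only through the function $f(u_H,\cdot)$.

\medskip\noindent{\bf Summation by shuffling} \cite{ikos}. Suppose that each of at most $n$ users splits an element of $\mathbb Z_q$ into $C\log(nq/\beta)$ uniformly random additive shares. Then the multiset of shares is within $\beta$ in total variation of a law that depends only on the sum.

\medskip
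Applied to each cyclic factor and each honest set, the last result converts a protocol over a finite abelian group into a shuffle protocol, with an arbitrarily small increase in $\delta$. Our only protocol over $\mathbb R$ adds Gaussian noise. For it, round the messages to a fine grid and reduce modulo a large number. The honest sum of rounded messages is the rounding of one unrounded message plus the other rounded ones. As the grid shrinks, the latter sum tends in total variation to the unrounded sum, because the first message is Gaussian. So this step also costs an arbitrarily small increase in $\delta$.

\begin{lemma}\label{lem:channel}
Let $K$ be an $(\epsilon,\delta)$-DP channel acting on one record from $\{\pm1\}^{d+1}$. Let $(\phi_a)_{a\in A}$ be orthogonal mean-zero functions in $L_2(U)$ of norm at most $\nu$. Then
\[
\frac1{|A|}\sum_a\|K(\phi_aU)\|_1\le C\nu\Big(\frac\epsilon{\sqrt{|A|}}+\delta\Big).
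\]
If $\phi_aU=P_a-Q_a$ for distributions $P_a,Q_a$, then also $\frac1{|A|}\sum_a\Hel^2(KP_a,KQ_a)\le C(\epsilon^2\nu^2/|A|+\delta)$.
\end{lemma}
\begin{proof}
Fix $z_0$ and let $\mu=K(z_0)$. Let $r_z$ be the density of the $\mu$-continuous part of $K(z)$, clipped to $[e^{-\epsilon},e^\epsilon]$, and put $\bar K(z)=r_z\mu$. The two privacy inequalities between $z$ and $z_0$ give $\|K(z)-\bar K(z)\|_1\le2\delta$. For each output $o$, Bessel's inequality applied to $z\mapsto r_z(o)-1$ gives
\[
\sum_a\big(\E_{z\sim U}[\phi_a(z)r_z(o)]\big)^2\le\nu^2(e^\epsilon-1)^2\le4\nu^2\epsilon^2.
\]
Integrating over $o$ and using Cauchy--Schwarz proves the first claim for $\bar K$. The second claim holds for $\bar K$ because $\bar KP_a$ and $\bar KQ_a$ have densities at least $e^{-1}$. Passing back to $K$ changes $\|K(\phi_aU)\|_1$ by at most $2\delta\nu$. It changes $\Hel$ by at most $2\sqrt{2\delta}$, since $\Hel^2$ is at most the $L_1$ distance.
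\end{proof}

\begin{lemma}\label{lem:shift}
Let $A_j=a_j+\xi_j$ for $j\in[N]$, where the $a_j$ are fixed and the $\xi_j$ are independent exponentials of mean $\lambda$. Let $1\le M\le N$ and $L\ge C(M+\log(1/\beta))$. Let $I$ index the $\min\{L,N\}$ largest $A_j$, and let $\mathcal F$ be generated by $I$ and $(A_j)_{j\notin I}$. Put $u=\max_{j\notin I}A_j$, with $\max\emptyset=-\infty$, and $g=\max\{u,\max_ja_j\}$. Then $\max_jA_j\ge g$. Conditionally on $\mathcal F$, with probability at least $1-\beta$,
\[
\text{(i) at least $M$ of the $A_j$ exceed $u+\lambda$,}\qquad\text{(ii) }\max_jA_j\le g+\lambda\log(2L/\beta).
\]
\end{lemma}
\begin{proof}
The first claim holds because the shifts are nonnegative. Given $\mathcal F$, the $A_j$ with $j\in I$ are independent, each conditioned to exceed $u$. By memorylessness, $A_j-\max\{a_j,u\}$ is exponential of mean $\lambda$. A union bound gives (ii) with failure probability $\beta/2$. Claim (i) is trivial if $N\le L$. Otherwise the number of $A_j$ above $u+\lambda$ dominates $\mathrm{Bin}(L,1/e)$, which is less than $M$ with probability at most $\beta/2$.
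\end{proof}

\begin{lemma}\label{lem:crit}
Let $D(\theta)=\max_{v\in\mathcal V}\ip v{\Sigma(\theta-\theta^*)}$. If $|\hat D-D|\le\gamma$ on $\Theta$, then every minimizer of $\hat D$ over $\Theta$ is within $O(\gamma+1/n)$ of $\theta^*$.
\end{lemma}
\begin{proof}
Let $z=\theta-\theta^*$, and let $S$ be a set of size $2k$ containing its support. Then $D(\theta)\ge\frac12\|(\Sigma z)_S\|_2\ge\|z\|_2/(2\kappa)$. Also $D(\theta)\le\|\Sigma\|_2\|z\|_2\le\kappa^2\|z\|_2$. Now compare the minimizer with the net point closest to $\theta^*$.
\end{proof}

An \emph{encoding} of a finite function $f$ with error $\beta$ consists of independent randomizers $E_i$ into a finite abelian group, with two properties. First, $f(u)$ can be decoded from $\sum_iE_i(u_i)$ with probability at least $1-\beta$. Second, this sum is within $\beta$ in total variation of a law that depends only on $f(u)$. The encoding is \emph{$t$-robust} if, for every $H$ with $|H|\ge n-t$, the sum $\sum_{i\in H}E_i(u_i)$ is within $\beta$ of a law that depends only on $H$ and $f(u_H,\cdot)$. The next lemma is due to \cite{begi}. We include a short proof that ignores efficiency.

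\begin{lemma}[\cite{begi}]\label{lem:two}
Every finite function $f:\mathcal A\times\mathcal B\to\mathcal Y$ has a two-party encoding with arbitrarily small error.
\end{lemma}
\begin{proof}
Let $\Omega=\mathcal B\times[N]$. The group has one coordinate in $\mathbb Z_q$ for each triple $(e,W,v)\in[|\Omega|]\times2^\Omega\times\mathcal Y$. Each party marks some coordinates. It sends $0$ in those, and independent uniform values in the others.

The first party, with input $a$, draws $S\subseteq\Omega$ by including each point independently with probability $p$. It also draws a uniform bijection $\iota:\Omega\to[|\Omega|]$. It marks $(\iota(o),S\cup\{o\},f(a,o_1))$ for every $o=(o_1,o_2)\in\Omega$. The second party, with input $b$, draws $o^*$ uniformly from $\{b\}\times[N]$ and marks all triples with $o^*\in W$.

The sum is $0$ in the coordinates marked twice, and independent uniform elsewhere. With probability $1-p$ we have $o^*\notin S$, and then the only coordinate marked twice is $(\iota(o^*),S\cup\{o^*\},f(a,b))$. For large $q$ this is with high probability the only zero, which gives the decoder. The index $\iota(o^*)$ is uniform and independent of $S\cup\{o^*\}$. The law of $S\cup\{o^*\}$ has density $|W\cap(\{b\}\times[N])|/(pN)$ with respect to the law of $S$, so the two laws are within $(pN)^{-1/2}$. Hence the sum is within $p+(pN)^{-1/2}$ of a law determined by $f(a,b)$. Choose $p$, then $N$, then $q$.
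\end{proof}

\begin{lemma}\label{lem:robust}
For $t<n/3$ and $\beta>0$, every finite function $f$ of $n$ inputs has a $t$-robust encoding with error $\beta$.
\end{lemma}
\begin{proof}
Take a perfectly secure protocol for $f$ with $R$ rounds. Pad it so that in every round each party sends $B$ bits to each other party. Each party will guess its incoming messages, and a round will be unmasked only if all earlier guesses were right.

\emph{Construction.} Let $G_{R+1}$ be a cyclic group containing the range of $f$. For $s=R,\dots,1$ consider the function
\[
\mathrm{Eq}_s((m,\chi),m')=\begin{cases}\chi,&m=m',\\ \bot,&m\ne m',\end{cases}
\qquad m,m'\in\{0,1\}^B,\quad\chi\in G_{s+1}.
\]
Encode it with error $\beta'$ in a group $\Gamma_s$ by Lemma \ref{lem:two}. Let $G_s$ be a product of copies of $\Gamma_s$, one for each ordered pair of distinct parties. A \emph{trial} takes values in $G_1\times\dots\times G_{R+1}$, whose factors we call layers.

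In a trial, party $i$ draws uniform guesses $\hat m^s_{ji}$ for all its incoming messages. It runs its program on these guesses with fresh coins, obtaining outgoing messages $m^s_{ij}$ and an output. It also draws uniform pads $\chi^s_{ij}\in G_{s+1}$. In layer $s\le R$, it puts its encoding of $(m^s_{ij},\chi^s_{ij})$ in copy $(i,j)$ and its encoding of $\hat m^s_{ji}$ in copy $(j,i)$. Party $1$ puts its output in layer $R+1$. Finally, for each $s\le R$, party $i$ adds the mask $\sum_j\chi^s_{ij}$ to layer $s+1$.

All guesses are right with probability $p=2^{-RBn(n-1)}$, which does not depend on $\beta'$. We use $N=\lceil p^{-1}\log(2/\beta)\rceil$ independent trials and set $\beta'=\beta/(2NRn^2)$.

\emph{Correctness.} The decoder reads layer $1$. If no $\bot$ appears, it has all the pads for layer $2$, unmasks that layer, and continues. Except with probability $\beta$, no two-party decoding fails and some trial has only correct guesses. Exactly such trials reach the last layer, and that layer contains $f(u)$.

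\emph{Robustness.} Fix $H$ and consider the sum over $H$ in one trial. In each copy with both ends in $H$, replace the sum of the two encodings by a sample from the law determined by its $\mathrm{Eq}$ value. This costs at most $Rn^2\beta'$ in total variation.

For $i,j\in H$ let $e^s_{ij}=\hat m^s_{ij}\oplus m^s_{ij}$. The messages of round $s$ depend only on earlier guesses. So the $e^s_{ij}$ are i.i.d.\ uniform, and independent of the programs' coins and of the guesses for messages from outside $H$. Let $s^*$ be the first round with some $e^s_{ij}\ne0$, and let $s^*=R+1$ if there is none.

Condition on all guesses and program coins. If $e^{s^*}_{ij}\ne0$, the pad $\chi^{s^*}_{ij}$ now appears only in the mask of layer $s^*+1$. That layer can thus be replaced by an independent uniform element. The pads of round $s^*+1$ then appear only in the next mask, and so on. Hence all layers after $s^*$ are uniform and independent of the rest.

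The layers up to $s^*$ can be generated from the $e^s_{ij}$, fresh pads, the guesses for messages from outside $H$, and the messages sent out of $H$ in rounds $s\le s^*$. If $s^*=R+1$ and $1\in H$, we also need the output of party $1$. No guess between honest parties is wrong before round $s^*$. These messages and this output therefore coincide with those of a real execution in which the parties outside $H$ send the guessed, uniformly random strings. That execution is independent of the $e^s_{ij}$. By perfect security, the resulting law depends on $u_H$ only through $f(u_H,\cdot)$. Summing the errors over the $N$ trials finishes the proof.
\end{proof}

\section{Omitted Proofs}

\subsection{Omitted Proofs in Section \ref{sec:lower}}

\begin{proof}[{\bf Proof of Lemma \ref{lem:key}}]
Write $P_a=(1-\pi)P_0+\pi P'_a$ and $Q_a=(1-\pi)P_0+\pi Q'_a$, so that $P'_a-Q'_a=(\phi_a/\pi)U$. Let $T$ be the set of users drawn from the second component. Its law is the same under all these distributions, and $\mathbb P(|T|>t/2)\le1/10$ by Markov's inequality. By convexity it suffices to bound the average distance for a fixed $T$ with $|T|\le t/2$.

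We have $|T^c|\ge\max\{h,n/2\}$, so $g=\lfloor|T^c|/h\rfloor\ge n/(4h)$. Split the users into $g$ groups, independently of $a$, so that each group has at least $h$ members of $T^c$ and at most
\[
\lceil|T|/g\rceil\le2th/n+1\le4th/n
\]
members of $T$. Here we used $th\ge n-1\ge n/2$. Give the server $\omega$ and every group sum. This can only increase the distance.

For $i\in T$, define a channel $K_i$ as follows. On input $z$, it outputs $\omega$ together with $R_i(z)$ plus the messages of the members of $T^c$ in the group of $i$, whose records are drawn from $P_0$. This sum involves more than $h$ users, so $K_i$ is $(\epsilon,\delta)$-DP. It does not depend on $a$.

By commutativity, the pair consisting of $\omega$ and the group sum is a post-processing of the output of $K_i$, whatever the laws of the other records in $T$. So switching user $i$ from $P'_a$ to $Q'_a$ moves its law by at most $\Hel(K_iP'_a,K_iQ'_a)$. Within a group we switch users one at a time, and apply the triangle inequality and Cauchy--Schwarz. Across groups $\Hel^2$ is subadditive, because the sums are independent given $\omega$ and the law of $\omega$ is fixed. The squared Hellinger distance between the two views is therefore at most
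\[
\frac{4th}n\sum_{i\in T}\Hel^2(K_iP'_a,K_iQ'_a).
\]
By Lemma \ref{lem:channel}, its average over $a$ is at most
\[
\frac{Ct^2h}n\Big(\frac{\epsilon^2\nu^2}{\pi^2|A|}+\delta\Big)\le C\Big(\frac{nh\epsilon^2\nu^2}{|A|}+n^2\delta\Big).
\]
The claim follows from $\TV\le\Hel$ and Jensen's inequality.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
All instances below have mean-zero covariates and a density in $[1/2,3/2]$ with respect to $U$. So they meet the tail and eigenvalue conditions of Assumption \ref{ass}.

We use Assouad's argument in the following form. If a coordinate of $\theta^*$ equals $\pm\gamma$ under two laws $V_\pm$ of the view, the average of the two expected absolute errors in that coordinate is at least $\gamma(1-\TV(V_+,V_-))$. Also, $\|\hat\theta-\theta^*\|_2$ is at least $s^{-1/2}$ times the sum of the absolute errors in any $s$ distinct coordinates.

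\emph{Isotropic design.} For $\|v\|_1\le1/2$, let $P_v$ have density $1+y\ip vx$. Then $\Sigma=I$ and $\theta^*=v$. Let $\nu\le1/(2s)$. We show that the risk is at least $\sqrt s\,\nu/4$ under each of three conditions on $\nu$, which together give \eqref{eq:low1}.

For the first two conditions, choose $s$ distinct positions uniformly in order, and give $v$ independent values $\pm\nu$ there. Fix all but one position and its sign, and let $v'$ be the fixed part. We must compare $P_{v'+\nu e_j}$ with $P_{v'-\nu e_j}$, where $j$ is uniform over at least $d/2$ positions.

(a) Let $\nu\le c/\sqrt n$. The two laws have $\Hel^2\le C\nu^2$, so even the raw samples are within total variation $1/2$.

(b) Let $t\ge1$ and $\nu\le c\min\{\rho,\sigma\}$. The law $P_0=P_{v'}$ has density at least $1/2$, so $P_{v'\pm\nu e_j}\ge(1-2\nu)P_0\ge(1-\pi)P_0$. The differences $\phi_j=2\nu yx_j$ are orthogonal. Lemma \ref{lem:key} bounds the average distance by $\frac1{10}+C\nu/\sigma+Cn\sqrt\delta\le\frac12$.

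(c) Let $\nu\le c\sqrt s/(n\epsilon)$. Now take $v$ uniform on $[-\nu,\nu]^s\times\{0\}^{d-s}$. Let $K_{i,v}$ map the record of user $i$ to the view when the other records follow $P_v$. This channel is $(\epsilon,\delta)$-DP, and by multilinearity $\partial_jV_{P_v}=\sum_iK_{i,v}(yx_jU)$. Lemma \ref{lem:channel} gives, for every $v$,
\[
\frac1s\sum_{j\le s}\|\partial_jV_{P_v}\|_1\le Cn(\epsilon/\sqrt s+\delta).
\]
Negating $v_j$ moves the view by at most $\frac12\int_{-\nu}^\nu\|\partial_jV_{P_v}\|_1\,dv_j$ in total variation. The average of this over $v$ and $j$ is at most $C\nu n(\epsilon/\sqrt s+\delta)\le1/4$. Since $\E|v_j|=\nu/2$, the average error per coordinate is at least $\nu/4$.

\emph{Unknown covariance.} Assume $t\ge1$, since otherwise \eqref{eq:low2} is trivial. Let $\lambda=\pi/2$ and $\nu=c\min\{\rho/s,\sqrt d\,\sigma\}$, so that $s\nu\le\pi/2$. Choose $a$ uniformly among the first $\lfloor d/2\rfloor$ coordinates. Choose $v$ with $s$ entries $\pm\nu$ as in (a) and (b), supported on the remaining coordinates. With $u=\ip vx$, consider the density
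\begin{equation}\label{eq:hard}
(1+x_au)\big(1+\lambda y(x_a-u)\big)=1+x_a\big(u+\lambda y(1-u^2)\big),
\end{equation}
where the identity uses $x_a^2=1$. The left side shows that
\[
\Sigma=I+e_av^T+ve_a^T,\qquad\E[y\mid x]=\ip{\theta^*}x,\qquad\theta^*=\lambda(e_a-v).
\]
So $\theta^*$ is $(s+1)$-sparse. The right side shows that the density is at least $1-\pi$. We may thus take $P_0=U$, which does not depend on $a$.

Fix $v'$ as before, and compare $v=v'+\nu e_j$ with $v=v'-\nu e_j$. By \eqref{eq:hard}, the difference of the densities is
\[
\phi_{a,j}=2\nu\,x_ax_j\big(1-2\lambda y\ip{v'}x\big).
\]
The last factor is the same for all admissible pairs $(a,j)$ and involves none of their coordinates. So these functions are orthogonal. They have norm at most $4\nu$, and there are at least $d^2/12$ of them. Lemma \ref{lem:key} bounds the average distance by $\frac1{10}+C\nu/(\sqrt d\,\sigma)+Cn\sqrt\delta\le\frac12$. Since $\theta^*_j=\mp\lambda\nu$, the risk is at least $\sqrt s\,\lambda\nu/2$. This is \eqref{eq:low2}.
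\end{proof}

\subsection{Omitted Proofs in Section \ref{sec:upper}}

We project every estimate onto the unit ball, so an event of probability $O(1/n)$ adds $O(1/n)$ to the risk. Each function $g$ to which we apply $\cl$ is a product of two variables of bounded $\psi_2$-norm. It is therefore sub-exponential, and
\begin{equation}\label{eq:bias}
|\tau\,\E\cl(g)-\E g|=\tO(1/n).
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{thm:gauss}}]
Each user clips the $d^2+d$ entries of $xx^T$ and $xy$ to $[-\tau,\tau]$, and adds independent Gaussian noise of variance $Cd^2\tau^2\ell/(h\epsilon^2)$ to each. The sum over any $h$ or more users is $(\epsilon,\delta)$-DP. Let $\hat\Sigma$ and $\hat\Sigma_{xy}$ be the averages. Their noise entries have standard deviation $\tO(\sqrt d\,\sigma)$, and with probability $1-1/n$ nothing is clipped. In particular, with probability $1-O(1/n)$,
\begin{equation}\label{eq:fullcov}
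\|\hat\Sigma-\Sigma\|_{\infty,\infty}=\tO(n^{-1/2}+\sqrt d\,\sigma).
\end{equation}
We may assume $k\le n$. Without clipping, $\ip v{\hat\Sigma\theta-\hat\Sigma_{xy}}$ is an average of sub-exponential variables with mean $\ip v{\Sigma(\theta-\theta^*)}$, plus a Gaussian of standard deviation $\tO(\sqrt d\,\sigma)$. By a union bound over $\Theta\times\mathcal V$, all deviations are $\tO(\sqrt{k/n}+\sqrt{kd}\,\sigma)$ with probability $1-O(1/n)$. Now apply Lemma \ref{lem:crit}.

If $\Sigma=I$, release only the $d$ entries of $xy$, with the noise variance divided by $d$. Their mean is $\theta^*$, and the $\ell_\infty$ error is $\tO(n^{-1/2}+\sigma)$. Keeping the $k$ entries of largest magnitude gives the second bound.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:local}}]
The public coin consists of $F$ and $\lceil\ell\rceil$ seats, each assigned independently to a uniformly random user. For each seat that it holds, a user draws a noise vector with independent coordinates. A coordinate in $J_b$ is Gaussian with standard deviation $s_b=C\sqrt{\ell L_b}/\epsilon$, clipped at $C\sqrt\ell\,s_b$ and rounded to $\frac1n\mathbb Z$. With a suitable constant in $\zeta_b$, the total noise in such a coordinate is always at most $n\zeta_b$.

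We define a finite function $f$. The input of a user is a vector in $([-1,1]\cap\frac1n\mathbb Z)^J$, together with one noise vector in the allowed range for each of its seats. The value of $f$ is $F$ applied to $1/n$ times the sum of all these vectors. User $i$ supplies $q(z_i)$ and its noise, and the users encode $f$ by Lemma \ref{lem:robust} with $\beta=\delta/20$. The accuracy claim follows.

For privacy, fix $H$ and two neighboring datasets on $H$. Let $\mu=\frac1n\sum_{i\in H}q(z_i)$ for the first of them. Call the public coin good if $F$ has a set $S$ at $\mu$ as in the definition of locality, and some seat belongs to $H$. It is bad with probability at most $\delta/4+3^{-\ell}\le\delta/2$.

Fix a good coin. Under either dataset, and for every allowed input of the other users, the argument of $F$ lies in $\mathbb B(\mu)$. So the residual function is determined by the coordinates in $S$ of the honest total, through the same map for both datasets.

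Consider one honest seat. With probability at least $1-\beta$, none of its noise coordinates in $S$ is clipped, because $|S|\le e^{O(\ell)}$. The data lie on the grid. So without this clipping, the honest total on $S$ is a post-processing of $\sum_{i\in H}q_S(z_i)$ plus that seat's Gaussian vector. After block $b$ is divided by $s_b$, the sensitivity is at most $2(L_1/s_1^2+L_2/s_2^2)^{1/2}\le c\epsilon/\sqrt\ell$. Hence this Gaussian mechanism is $(\epsilon,\beta)$-DP.

Clipping and encoding each change the view by at most $\beta$ in total variation. The additive privacy error is therefore at most $\delta/2+\beta+2(1+e)\beta\le\delta$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:minmax}}]
Put $w=w_1$ and $\beta=\delta/(8L)$, so that $\Lambda=2w\log(2L/\beta)$. For each $\theta$, apply Lemma \ref{lem:shift} with $M=1$ to $(\mu_{\theta,v}+\xi_{\theta,v})_{v\in\mathcal V}$. Call the resulting objects $I_\theta$, $\mathcal F_\theta$ and $g_\theta$. We always have $G_\theta(\mu)\ge g_\theta$.

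Condition on all the $\mathcal F_\theta$, and apply Lemma \ref{lem:shift} again, now to $(-g_\theta+\xi_\theta)_{\theta\in\Theta}$. This gives $I\subseteq\Theta$ with $|I|\le L$. Except with probability $\beta$, some $\bar\theta\in I$ satisfies
\[
g_{\bar\theta}-\xi_{\bar\theta}<g_\theta-\xi_\theta-\Lambda-2w\qquad\text{for all }\theta\notin I.
\]
The set $I$ is determined by the $\mathcal F_\theta$ and the outer shifts $\xi_\theta$. Conditionally on these, conclusions (i) and (ii) of Lemma \ref{lem:shift} hold for the inner maxima of all $\theta\in I$, except with probability $L\beta$. The total failure probability is at most $(L+1)\beta\le\delta/4$.

On the good event, (ii) gives $G_{\bar\theta}(\mu)\le g_{\bar\theta}+\Lambda$. Therefore
\[
G_{\bar\theta}(\mu)-\xi_{\bar\theta}<G_\theta(\mu)-\xi_\theta-2w\qquad\text{for all }\theta\notin I.
\]
On $\mathbb B(\mu)$, each $G_\theta$ differs from $G_\theta(\mu)$ by at most $w$. So $F_0$ takes its values in $I$ there. For $\theta\in I$, (i) shows that the maximum defining $G_\theta$ is attained in $I_\theta$ throughout $\mathbb B(\mu)$. Thus $F_0$ depends only on the at most $L^2$ coordinates $(\theta,v)$ with $\theta\in I$ and $v\in I_\theta$.
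\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:coarse}}]
By Lemma \ref{lem:minmax}, Lemma \ref{lem:local} applies to $F_0$, with $w_1=\tO((t+1/\epsilon)/n)$. With probability $1-O(1/n)$, all $e^{O(k\ell)}$ shifts are $\tO(kw_1)$, and all empirical means of the $q_{\theta,v}$ are within $\tO(\sqrt{k/n})$ of their expectations. By \eqref{eq:bias}, $\tau(G_\theta(\tilde\mu)-\xi_\theta)$ is then within $\tO(\sqrt{k/n}+kw_1)$ of $D(\theta)$ for all $\theta\in\Theta$. Lemma \ref{lem:crit} gives the claim. For $t\ge n/3$, the zero estimator attains the stated bound on $\risk$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:top}}]
Use one block with $L_1=\lceil C(M+\ell)\rceil$, and independent exponential shifts $\xi_j$ of mean $2w_1$. Let $F(\mu)$ keep the $M$ coordinates of $\mu$ with the largest scores $|\mu_j|+\xi_j$, and set the others to zero. Apply Lemma \ref{lem:shift}(i) with $a_j=|\mu_j|$. With probability at least $1-\delta/4$, there are $M$ indices whose scores exceed all scores outside $I$ throughout $\mathbb B(\mu)$. So $F$ is local with $S=I$, and Lemma \ref{lem:local} releases $\hat\mu=F(\tilde\mu)$.

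With probability $1-O(1/n)$, all shifts and all deviations $|\tilde\mu_j-\E q_j|$ are at most some $\gamma=\tO(n^{-1/2}+w_1)$. A kept coordinate then has error at most $\gamma$. If $j$ is dropped, every kept $j'$ satisfies $|\E q_{j'}|\ge|\E q_j|-3\gamma$. Counting $j$ itself, $M+1$ indices satisfy this inequality. Hence $|\E q_j|\le m_{M+1}+3\gamma$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:newton}}]
\emph{Privacy.} Step 3 uses the map $\mu\mapsto(F_0(\mu),(\mu_{F_0(\mu),j})_{j\in[d]})$. On the event of Lemma \ref{lem:minmax}, its restriction to $\mathbb B(\mu)$ depends on at most $L^2$ coordinates of $J_1$, and on $d$ coordinates of $J_2$ for each of at most $L$ values of $F_0$. So it is $(L^2,dL)$-local. Steps 3 and 4 run in a product group, and privacy follows by composition for each honest set.

\emph{The released quantities.} The following bounds hold together with probability $1-O(1/n)$. Let $\Delta^*=\theta^*-\theta_0$. Since $1/(n\epsilon)\le\sigma\le\rho$, Theorem \ref{thm:coarse} gives
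\[
\|\Delta^*\|_2\le r=\tO\big(k(n^{-1/2}+\rho)\big).
\]
We have $\zeta_2=\tO(\sigma)$. A union bound over $J_2$ and \eqref{eq:bias} then give
\[
\gamma:=\|\hat g-\Sigma\Delta^*\|_\infty=\tO(\sqrt{k/n}+\sigma).
\]
In the second branch of Step 4, either $M=d^2$, or the $(M+1)$-st largest absolute entry of $\Sigma$ is at most $\|\Sigma\|_F/\sqrt M=O(\sqrt\sigma)$. Also $\sqrt M/(n\epsilon)\le\sqrt{2\sigma}$. Lemma \ref{lem:top} and \eqref{eq:fullcov} show that, in either branch,
\[
\eta:=\|\hat\Sigma-\Sigma\|_{\infty,\infty}=\tO(n^{-1/2}+\eta_0),\qquad\eta_0=\min\{\rho+\sqrt\sigma,\ \sqrt d\,\sigma\}\le2.
\]

\emph{The correction.} Every feasible $\Delta$ in Step 5 has $\|\Delta\|_1\le\sqrt{2k}\,r$. So $\|\hat\Sigma\Delta-\hat g\|_\infty$ is within $\gamma+\sqrt{2k}\,r\eta$ of $\|\Sigma(\Delta-\Delta^*)\|_\infty$. Since $\Delta^*$ is feasible, $z=\hat\Delta-\Delta^*$ satisfies $\|\Sigma z\|_\infty\le2(\gamma+\sqrt{2k}\,r\eta)$. The vector $z$ is $4k$-sparse, so
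\[
\|z\|_2^2/\kappa\le z^T\Sigma z\le2\sqrt k\,\|z\|_2\|\Sigma z\|_\infty .
\]
It follows that
\[
\|z\|_2=O(\sqrt k\,\gamma+kr\eta)=\tO\big(k^2(n^{-1/2}+\sigma+\rho\eta_0)\big).
\]
If $\sqrt\sigma\le\rho$, then $\rho\eta_0\le2\rho\min\{\rho,\sqrt d\,\sigma\}$. Otherwise $\rho\eta_0\le2\rho\sqrt\sigma\le2\sigma$. Both cases give the stated bound.
\end{proof}

\subsection{Omitted Proofs in Section \ref{sec:rate}}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
The lower bound follows from \eqref{eq:low1} and \eqref{eq:low2} with $s=1$. For the upper bound there are three cases. If $t\ge n/3$, then $\Psi\ge n^{-1/2}+\frac19\min\{1,\sqrt d\,\sigma\}$, and we use the better of Theorem \ref{thm:gauss} and the zero estimator. If $t<n/3$ and $\rho<\sigma$, we use Theorem \ref{thm:coarse}. If $t<n/3$ and $\sigma\le\rho$, we use Theorem \ref{thm:newton}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sharp}}]
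Part 1 follows from Theorem \ref{thm:coarse} and from \eqref{eq:low1} with $s=k$.

In part 2, the upper bound is Theorem \ref{thm:gauss}. The restriction on the rate gives $\sqrt d\,\sigma\le1/k$. So \eqref{eq:low2} with $s=k-1$ yields $\risk\ge c\rho_0^2\sqrt{kd}\,\sigma$, and \eqref{eq:low1} supplies the term $\sqrt{k/n}$.

In part 3, the lower bound is \eqref{eq:low1} with $s=k$. If $\sigma\le\rho$, the upper bound is Theorem \ref{thm:gauss}. If $\rho<\sigma$ and $t\ge n/3$, the zero estimator suffices. Otherwise apply Lemma \ref{lem:top} to $\cl(x_jy)$ with $M=k$. Since $\E[xy]=\theta^*$ is $k$-sparse, \eqref{eq:bias} gives $m_{k+1}=\tO(1/n)$. Thus $\tau\hat\mu-\theta^*$ is $2k$-sparse with entries of size $\tO(n^{-1/2}+\rho+\sqrt k/(n\epsilon))$, which proves the claim.
\end{proof}

\end{document}
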